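\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\BS}{\mathrm{BS}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newenvironment{pf}{\noindent{\sc Proof:}}{\hfill$\Box$\medskip}

\title{Calibrated one-shot aggregation in the partial information framework}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which rules for combining one forecast from each of $N$
forecasters are calibrated when the parameters of the Gaussian partial
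information model are unknown. A rule that is exactly calibrated on a set of
parameters of positive measure must be a random dictatorship, so it cannot beat
the best individual. If each forecaster is known to hold half of the
information, a rule that is calibrated for all overlaps can beat the
individuals in a large conditionally independent crowd, but its Brier score
there is at least $1/200$. If the overlaps are also known to be equal, exact
calibration is compatible with asymptotically optimal accuracy as
$N\to\infty$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A decision maker wants to take a probability forecast at face value: of the
events given probability $0.8$, about $80\%$ should occur. Forecasts with this
property are called calibrated. When several calibrated forecasters assess the
same event, one would like to merge their reports into a number that is still
calibrated and is more accurate than any of them. In the Gaussian partial
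information model of \cite{SPU} this is easy, provided one knows how much
information each forecaster has and how much each pair shares. These parameters
can be estimated from a stream of questions \cite{SJPU}. For the
\emph{one-shot} problem, in which there is a single question, Ernst, Pemantle,
Satop\"a\"a and Ungar \cite{EPSU} proposed integrating them out against a
prior. Such an aggregator is calibrated on average over the prior. It need not
be calibrated for the forecasters at hand.

The purpose of this paper is to decide whether any one-shot aggregator avoids
this defect. Our main result, Theorem~\ref{th:dict}, says that when all the
parameters are unknown, the only way to remain calibrated is to choose one
forecaster without looking at the forecasts and to ignore the others. Every
other rule, whether an average, an extremized average or a Bayesian aggregator,
is miscalibrated for almost every value of the parameters.
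Theorems~\ref{th:half} and~\ref{th:common} show how the answer changes when
some of the parameters are known.

The rest of the introduction reviews calibration, earlier work and the model,
and summarizes the results. \S\ref{sec:unbiased} proves the estimation result
behind the main theorem. \S\ref{sec:dict}, \S\ref{sec:half} and
\S\ref{sec:common} prove the three theorems, and \S\ref{sec:comparison}
compares them on a hypothetical crowd.

\subsection{Loss functions and calibration}

Let $A$ be an event and let $p_1,\dots,p_N$, $N\ge2$, be forecasts of it. An
\emph{aggregator} $g$ is a measurable function of the forecasts and of an
independent random number, with values in $[0,1]$. It is \emph{deterministic}
if it does not use the random number, and \emph{calibrated} if
$\P(A\mid g)=g$ almost surely. We assume no continuity, monotonicity or
symmetry.

Accuracy is measured by a proper loss function, that is, a nonnegative loss
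whose expectation is minimized by reporting the true probability. Our main
example is the Brier score $\BS(g)=\E(\one_A-g)^2$. If the joint law of $A$ and
the forecasts is known, every proper loss is minimized by the \emph{revealed
aggregator} $p''=\P(A\mid p_1,\dots,p_N)$, which is calibrated. When the law is
unknown, we follow the principle of \cite{GBR} and seek the greatest accuracy
subject to calibration.

\subsection{Aggregation of calibrated forecasts}

A nontrivial weighted average of calibrated forecasts is never calibrated
\cite{RG}; see also \cite{DDM}. Satop\"a\"a \cite{Sat17} showed that, for
finite information sets, a rule that stays strictly between the extreme
forecasts cannot be the revealed aggregator. These results concern particular
classes of rules, and they have motivated rules outside those classes. Among
these are the closed formula of \cite{EPSU} for two forecasters and the
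Bayesian aggregator of \cite{Sat22} for many. Robust aggregation
\cite{ABS,GLM} dispenses with a prior and studies worst-case performance. We
instead require the output itself to be calibrated, and we know of no earlier
characterization of the rules that meet this requirement.

Dictatorships also arise in the axiomatic theory of opinion pools \cite{GZ},
where the axioms relate the probabilities of several events. Here there is one
event, and the hypothesis is statistical. The term \emph{random dictatorship}
comes from social choice theory; see \cite{Gib}.

\subsection{The Gaussian model}

Following \cite{SPU}, let $\{X_B\}$ be a centered Gaussian process indexed by
the Borel subsets of $S=[0,1]$, with $\Cov(X_B,X_{B'})=|B\cap B'|$, and let
$A=\{X_S>0\}$. Forecaster $i$ observes the noise in a set $B_i$ and reports
\[
p_i=\Phi\Big(\frac{X_{B_i}}{\sqrt{1-\delta_i}}\Big),\qquad \delta_i=|B_i| .
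\]
The \emph{structure} $\Sigma$ is the matrix of \emph{amounts} $\delta_i$ and
\emph{overlaps} $\rho_{ij}=|B_i\cap B_j|$. The possible structures form a
polytope of full dimension $N(N+1)/2$ \cite[Proposition~3.3]{SPU}, on which we
use Lebesgue measure. A structure is \emph{regular} if
$(X_S,X_{B_1},\dots,X_{B_N})$ has a nonsingular covariance matrix. Almost every
structure is regular.

If Gaussian observations explain a fraction $r$ of the variance of $X_S$, the
conditional probability of $A$ given them has Brier score
\begin{equation}\label{eq:arccos}
\frac{\arccos r}{2\pi}.
\end{equation}
Indeed, the score is the probability that, of two conditionally independent
copies of $X_S$, the first is positive and the second negative.

Our benchmark is the \emph{independent crowd} $\Sigma^\circ$, with
$\delta_i=1/2$ and $\rho_{ij}=1/4$. Its forecasts are conditionally independent
given $X_S$. Each has Brier score $1/6$. The revealed aggregator has
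$r=N/(N+1)$, so its score tends to zero.

\subsection{Calibration in place of a prior}

We ask for one aggregator that is calibrated at every structure consistent with
what is known. There are three cases.

\begin{enumerate}
\item \emph{Amounts and overlaps unknown.} The aggregator must be a random
dictatorship, and at no regular structure does it improve on the best
forecaster (Theorem~\ref{th:dict}). This remains true if the structure is known
to lie in an arbitrarily small open set.
\item \emph{Amounts equal to $1/2$, as in \cite{EPSU}, and overlaps unknown.}
For large $N$ some improvement is possible at $\Sigma^\circ$, but the score
there cannot fall below $1/200$ (Theorem~\ref{th:half}).
\item \emph{Amounts equal to $1/2$, and one common unknown overlap.} An exactly
calibrated aggregator can approach the revealed aggregator as $N\to\infty$,
uniformly in the overlap (Theorem~\ref{th:common}).
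\end{enumerate}

Calibration at every structure is analogous to similarity of a test with
nuisance parameters. We borrow two ideas from that theory: completeness
\cite{LS}, and the use of unbiased estimators of zero when completeness fails
\cite{Wij,Lin}. We also use Plackett's identity \cite{Pla}. In \cite{EPSU} it
is integrated over the overlap. Here it supplies a differential equation in the
parameters, which the correlation between an aggregator and the outcome rarely
satisfies.

\section{Unbiased estimation from one set of forecasts}\label{sec:unbiased}

Write $Y=X_S$, $s=\sgn Y$, $W_i=\Phi^{-1}(p_i)$ and $U=2g-1$. Calibration means
that
\begin{equation}\label{eq:cal}
\E\big[(s-U)h(U)\big]=0\quad\text{for every bounded Borel function } h .
\end{equation}
The choice $h(u)=u$ shows that a calibrated aggregator satisfies
\begin{equation}\label{eq:self}
\BS(g)=\E\,[g(1-g)]=\tfrac14\big(1-\E U^2\big).
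\end{equation}
By \eqref{eq:cal}, the quantity $\E[s\,h(U)]$, which involves the outcome, has
an unbiased estimator that does not. In this section we find all such
quantities.

\subsection{The law of the forecasts for any parameters}

Regressing $W$ on $Y$ gives
\begin{equation}\label{eq:W}
W=aY+\xi,\qquad a_i=\frac{\delta_i}{\sqrt{1-\delta_i}},\qquad
\xi\sim\N(0,\Gamma),\qquad \Gamma_{ii}=\delta_i,
\end{equation}
with $\xi$ independent of $Y$. The covariance matrix of $W$ is $C=\Gamma+aa'$,
and $a_i=C_{ii}/\sqrt{1+C_{ii}}$. Each of $\Sigma$, $\Gamma$ and $C$ is an
analytic function of each of the others. For a regular structure, $\Gamma$ lies
in the convex open set
\[
\D=\{\Gamma:\ \Gamma\text{ is positive definite and }\Gamma_{ii}<1
\text{ for all } i\}.
\]
Formula \eqref{eq:W} defines a law for every $\Gamma\in\D$, whether or not it
comes from sets $B_i$. Under each of these laws $\E[s\mid W_i]=\beta(W_i)$,
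where $\beta=2\Phi-1$. We will use four standard facts.

\emph{Parity.} The vectors $(Y,W)$ and $(-Y,-W)$ have the same law. Hence
$\E[sH(W)]$ depends only on the odd part of $H$, and $\E[G(W)]$ only on the
even part of $G$. Odd and even always refer to the map $w\mapsto-w$.

\emph{Analyticity.} The expectation of a bounded function of a centered
Gaussian vector is real analytic in the covariance matrix on the positive
definite cone. An analytic function on a connected open set that vanishes on a
set of positive measure vanishes identically. So an identity such as
\eqref{eq:cal} extends from any subset of $\D$ of positive measure to all of
$\D$. The same is true within the slice on which every $\delta_i$ is $1/2$.

\emph{Plackett's identity.} The density $\phi_C$ of $\N(0,C)$ satisfies
\begin{equation}\label{eq:plackett}
\frac{\partial\phi_C}{\partial C_{ij}}=\partial_i\partial_j\phi_C\quad(i\ne j),
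\qquad
\frac{\partial\phi_C}{\partial C_{ii}}=\tfrac12\partial_i^2\phi_C ,
\end{equation}
where $\partial_i=\partial/\partial w_i$. For bounded $G$ and a multi-index
$\alpha$, write
$\E_C[\partial^\alpha G]=(-1)^{|\alpha|}\int G\,\partial^\alpha\phi_C$. This is
analytic in $C$. At $C=I$ these numbers are, up to normalization, the Hermite
coefficients of $G$ in $L^2(\gamma)$, where $\gamma=\N(0,I)$.

\emph{The transform of the sign.} For real $x$,
\begin{equation}\label{eq:Lambda}
\E\big[s\,e^{\ii xY}\big]=\ii\Lambda(x)e^{-x^2/2},\qquad
\Lambda(x)=\sqrt{2/\pi}\int_0^x e^{t^2/2}\,dt .
\end{equation}
To check this, note that $f(x)=\E[s\sin xY]$ solves $f'=\sqrt{2/\pi}-xf$ with
$f(0)=0$.

\subsection{Which correlations with the outcome can be estimated}

Call a function in $L^2(\gamma)$ \emph{additive} if it is almost everywhere a
sum of functions of one coordinate each. The additive functions form a closed
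subspace.

\begin{proposition}\label{pr:key}
Let $H$ be odd and $G$ even, both bounded and measurable on $\R^N$. Suppose
that $\E[sH(W)]=\E[G(W)]$ on a set of structures of positive measure. Then
there are bounded odd functions $\eta_i$ such that, almost everywhere,
\[
H(w)=\sum_i\eta_i(w_i),\qquad G(w)=\sum_i\beta(w_i)\eta_i(w_i).
\]
\end{proposition}

\begin{pf}
By analyticity the hypothesis holds throughout $\D$. Fix $i\ne j$ and use $C$
as the parameter. By \eqref{eq:plackett}, the operator
\[
\mathcal L=\frac{\partial^2}{\partial C_{ij}^2}
-4\frac{\partial^2}{\partial C_{ii}\,\partial C_{jj}}
\]
annihilates $\E[G(W)]$. It therefore annihilates $\E[sH(W)]=\int H\psi_C$,
where $\psi_C(w)=\E[s\mid W=w]\,\phi_C(w)$. By \eqref{eq:W} and
\eqref{eq:Lambda}, $\psi_C$ is the Schwartz function with Fourier transform
\[
\widehat\psi_C(\omega)=\ii\Lambda(a\cdot\omega)\,e^{-\omega'C\omega/2}.
\]
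Put $\dot a_k=da_k/dC_{kk}=\frac12(2-\delta_k)\sqrt{1-\delta_k}$. Using
$\Lambda''(x)=x\Lambda'(x)$, we find
\[
\mathcal L\widehat\psi_C(\omega)
=-4\ii\sqrt{2/\pi}\;\dot a_i\dot a_j\,\omega_i\omega_j
\Big(a\cdot\omega-\frac{\omega_i}{2\dot a_i}-\frac{\omega_j}{2\dot a_j}\Big)
e^{-\omega'\Gamma\omega/2}.
\]
Inverting the transform and integrating against $H$ gives
\begin{equation}\label{eq:branch}
\sum_{k=1}^N r_k(\delta_k)\sqrt{1-\delta_k}\;
\E_\Gamma[\partial_i\partial_j\partial_kH]=0\qquad(\Gamma\in\D),
\end{equation}
where $r_k(\delta)=-(1-\delta)/(2-\delta)$ for $k\in\{i,j\}$, and
$r_k(\delta)=\delta/(1-\delta)$ otherwise.

The expectations in \eqref{eq:branch} are analytic on the whole positive
definite cone, while the $k$th coefficient has a branch point at $\delta_k=1$.
This separates the terms. Fix $k$, and let $\Gamma^0$ be positive definite with
$\Gamma^0_{kk}=1$ and all other diagonal entries less than one. Replace its
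$(k,k)$ entry by $1-z^2$. For small $z>0$ the resulting matrix lies in $\D$.
The $k$th term of \eqref{eq:branch} then extends to an odd meromorphic function
of $z$ near zero, and the other terms extend to even analytic functions. Hence
the $k$th term vanishes identically. It follows that
$\E_\Gamma[\partial_i\partial_j\partial_kH]=0$ for every positive definite
$\Gamma$ that differs from $\Gamma^0$ only in the $(k,k)$ entry. As $\Gamma^0$
varies these matrices cover an open set, so the equation holds on the whole
cone.

Differentiate this equation repeatedly at $\Gamma=I$, using
\eqref{eq:plackett}. Since $k$ was arbitrary, we obtain
$\E_I[\partial^\alpha H]=0$ whenever $\alpha_i,\alpha_j\ge1$ and $|\alpha|$ is
odd. The coefficients with $|\alpha|$ even vanish because $H$ is odd. Since $i$
and $j$ were arbitrary, no term in the Hermite expansion of $H$ involves two
coordinates. Thus $H=\sum_i\eta_i(w_i)$, where $\eta_i$ is the $\gamma$-average
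of $H$ over the coordinates other than $w_i$.

Finally, $\E[s\,\eta_i(W_i)]=\E[\beta(W_i)\eta_i(W_i)]$. So the even function
$G-\sum_i\beta(w_i)\eta_i(w_i)$ has mean zero for an open set of $C$, and hence
for all positive definite $C$. By \eqref{eq:plackett}, all its Hermite
coefficients vanish.
\end{pf}

\section{Unknown amounts and overlaps}\label{sec:dict}

An aggregator is a \emph{random dictatorship} if there are constants
$\lambda_i\ge0$ with $\sum_i\lambda_i=1$, and possibly randomized rules $g_i$
of one variable, with the following property. For almost every vector of
forecasts, the output has the law obtained by choosing $i$ with probability
$\lambda_i$ and announcing $g_i(p_i)$.

\begin{theorem}\label{th:dict}
For an aggregator $g$ of $N\ge2$ forecasts, the following are equivalent.
\begin{enumerate}
\item[(a)] $g$ is calibrated on a set of structures of positive measure.
\item[(b)] $g$ is calibrated at every regular structure.
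\item[(c)] $g$ is a random dictatorship in which $g_i(p_i)$ is calibrated for
all $\delta_i\in(0,1)$ whenever $\lambda_i>0$.
\end{enumerate}
In that case, at every regular structure and for every proper loss $\ell$,
\begin{equation}\label{eq:nogain}
\E\,\ell(g,\one_A)\ \ge\ \sum_i\lambda_i\,\E\,\ell(p_i,\one_A)\ \ge\
\min_i\E\,\ell(p_i,\one_A).
\end{equation}
If $g$ is also deterministic, there are an index $i$ and a Borel set $T$ such
that, almost everywhere,
\begin{equation}\label{eq:det}
g(p_1,\dots,p_N)=\begin{cases}p_i&\text{if }|p_i-\frac12|\in T,\\
\frac12&\text{otherwise.}\end{cases}
\end{equation}
In particular, the only continuous deterministic examples on $(0,1)^N$ are
$p_1,\dots,p_N$ and the constant $1/2$.
\end{theorem}

\begin{pf}
Analyticity shows that (a) and (b) are equivalent, and (c) implies (b) because
\eqref{eq:cal} is preserved by mixing. Assume (a), so that \eqref{eq:cal} holds
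throughout $\D$. Let $K(w,\cdot)$ be the law of $U$ given $W=w$.

We first show that $K(\cdot,E)$ is additive for every Borel set
$E\subseteq[-1,1]$. For bounded $h$, equation \eqref{eq:cal} and parity allow
us to apply Proposition~\ref{pr:key} to
\begin{equation}\label{eq:HG}
H=\text{odd part of }\int h(u)K(\cdot,du),\qquad
G=\text{even part of }\int uh(u)K(\cdot,du).
\end{equation}
Suppose that $E$ is bounded away from zero. The choice $h=\one_E$ shows that
the odd part of $K(\cdot,E)$ is additive, and the choice $h(u)=\one_E(u)/u$
shows the same for the even part. Monotone limits extend this to all $E$ not
containing zero, and complements extend it to all $E$.

Let $k_i(w_i,\cdot)$ be the $\gamma$-average of $K(w,\cdot)$ over the
coordinates other than $w_i$, and let $k_0$ be its average over all
coordinates. Additivity, applied to a countable generating algebra, gives
\begin{equation}\label{eq:anova}
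K(w,\cdot)=\sum_ik_i(w_i,\cdot)-(N-1)k_0\qquad\text{for almost every }w .
\end{equation}
We must distribute the negative term among the others. Let $d_i(x,u)$ be a
jointly measurable density, with respect to $k_0$, of the absolutely continuous
part of $k_i(x,\cdot)$. Let $e_i(u)$ be its essential infimum in $x$. Since
$K\ge0$, we have $\sum_id_i(w_i,u)\ge N-1$ almost everywhere. The coordinates
vary independently, so $\sum_ie_i(u)\ge N-1$ for $k_0$-almost every $u$. The
measures
\[
\mu_i(du)=\frac{(N-1)e_i(u)}{\sum_je_j(u)}\,k_0(du)
\]
therefore sum to $(N-1)k_0$ and satisfy $\mu_i\le k_i(x,\cdot)$ for almost
every $x$. Thus \eqref{eq:anova} is the sum of the nonnegative kernels
$k_i(w_i,\cdot)-\mu_i$. Their masses $\lambda_i=1-\mu_i([-1,1])$ do not depend
on $w$, so $g$ is a random dictatorship.

For $\lambda_i>0$, put $U_i=2g_i(p_i)-1$ and
$M_i(E)=\E[(\beta(W_i)-U_i)\one_E(U_i)]$. This signed measure depends only on
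$\delta_i$, and $\sum_i\lambda_iM_i=0$ throughout $\D$. Hence $M_i$ does not
depend on $\delta_i$ either. As $\delta_i\to0$ we have $\E|\beta(W_i)|\to0$, so
$M_i$ is nonpositive on subsets of $[0,1]$ and nonnegative on subsets of
$[-1,0]$. Since the weighted sum is zero, each $M_i$ is zero. This proves (c).
Inequality \eqref{eq:nogain} follows because $p_i=\P(A\mid p_i)$ is the best
rule based on $p_i$ alone.

Now let $g$ be deterministic. A mixture is a point mass only if all its
components are that point mass. So $U=f(W_i)$ almost everywhere, for some $i$
and some function $f$. With $h=\one_E$ in \eqref{eq:HG},
Proposition~\ref{pr:key} gives $G=\beta(w_i)H$. Letting $E$ run over a
countable generating algebra, we obtain
\[
\big(f(x)-\beta(x)\big)\one_E(f(x))+\big(f(-x)+\beta(x)\big)\one_E(f(-x))=0
\]
for almost every $x$ and all $E$. If $f(x)\ne f(-x)$, this forces
$f(\pm x)=\pm\beta(x)$. If $f(x)=f(-x)$, it forces $f(x)=0$. This is
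\eqref{eq:det}. A continuous $f$ cannot switch between the two alternatives on
$(0,\infty)$, which gives the last assertion.
\end{pf}

\subsection{Weaker forms of calibration}

Call a deterministic aggregator \emph{neutral} if replacing every $p_i$ by
$1-p_i$ replaces $g$ by $1-g$. The usual averages and the formula of
\cite{EPSU} are neutral. For such rules a single equation already forces
dictatorship. It is the one checked by Spiegelhalter's test \cite{Spi}, namely
that the rule predicts its own Brier score correctly.

\begin{corollary}
A neutral deterministic aggregator that satisfies $\BS(g)=\E[g(1-g)]$ on a set
of structures of positive measure has the form \eqref{eq:det}.
\end{corollary}

\begin{pf}
The hypothesis says that $\E[sU]=\E[U^2]$, and $U$ is odd. By
Proposition~\ref{pr:key}, $U=\sum_i\eta_i(w_i)$ and
$U^2=\sum_i\beta(w_i)\eta_i(w_i)$. The products $\eta_i(w_i)\eta_j(w_j)$,
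$i<j$, are orthogonal in $L^2(\gamma)$ to each other and to all additive
functions, so they vanish. Hence at most one $\eta_i$ is nonzero, and it
satisfies $\eta_i^2=\beta\eta_i$.
\end{pf}

For fixed $N$, the absence of any gain is also stable under small errors of
calibration.

\begin{corollary}\label{co:stable}
Fix $N$, a compact set $\mathcal E$ of regular structures of positive measure,
and $\eta>0$. There is $\varepsilon>0$ such that every aggregator with
$\E|\P(A\mid g)-g|\le\varepsilon$ throughout $\mathcal E$ satisfies
$\BS(g)\ge\min_i\BS(p_i)-\eta$ throughout $\mathcal E$.
\end{corollary}

\begin{pf}
Otherwise there are kernels $K_n$, with calibration errors tending to zero on
$\mathcal E$, that violate the conclusion at structures
$\Sigma_n\in\mathcal E$. Pass to a subsequence along which
$\Sigma_n\to\Sigma$ and the tight measures $\gamma(dw)K_n(w,du)$ converge
weakly to $\gamma(dw)K(w,du)$. Since the first marginal is fixed, the integrals
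of $f(w)h(u)$ converge for all $f\in L^1(\gamma)$ and all continuous $h$. Hence
$K$ satisfies \eqref{eq:cal} on $\mathcal E$, and the Brier scores at $\Sigma$
converge. The law of $(Y,W)$ is continuous in total variation as a function of
the structure. So $K$ violates \eqref{eq:nogain} at $\Sigma$, a contradiction.
\end{pf}

\section{Known amounts and unknown overlaps}\label{sec:half}

In this section and the next, $\delta_i=1/2$ for all $i$, so each forecast is
uniform on $[0,1]$. Rescaling \eqref{eq:W}, put
\[
V=\sqrt2\,W=Y\one+\zeta,\qquad \zeta\sim\N(0,R),\qquad m=\frac1N\sum_iV_i .
\]
Here $R$ is the correlation matrix with $R_{ij}=4\rho_{ij}-1$, and
$\Sigma^\circ$ corresponds to $R=I$. Every $R$ near $I$ comes from sets $B_i$:
give the cell of the Venn diagram indexed by $\epsilon\in\{\pm1\}^N$ the
measure $2^{-N}(1+\sum_{i<j}R_{ij}\epsilon_i\epsilon_j)$.

\begin{theorem}\label{th:half}
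Let $b_N$ be the infimum of the Brier score at $\Sigma^\circ$, over aggregators
of $N$ forecasts that are calibrated at every structure with
$\delta_1=\dots=\delta_N=1/2$. Then
\[
b_N\ge\frac1{200}\ \text{ for every }N,\qquad\text{and}\qquad
\limsup_{N\to\infty}b_N<\frac16 .
\]
\end{theorem}

We first prove the lower bound and then construct an aggregator that gives the
upper bound.

\subsection{Proof of the lower bound}

Now that the amounts are known, there are nontrivial even unbiased estimators
of zero. The next lemma shows that the bounded ones involve only two
forecasters at a time.

\begin{lemma}\label{le:pairs}
Let $F$ be bounded, even and measurable on $\R^N$, with $\E_R[F]=0$ for every
positive definite correlation matrix $R$. If $f_1,\dots,f_N\in L^1(\R)$ and at
least three of them have integral zero, then
$\int F(x)\prod_lf_l(x_l)\,dx=0$.
\end{lemma}

\begin{pf}
We may assume that $N\ge3$ and that the three functions are $f_1,f_2,f_3$. The
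Fourier transform $\widehat F$ is an even tempered distribution, and $\E_R[F]$
is a constant multiple of $\langle\widehat F,e^{-\omega'R\omega/2}\rangle$. The
latter is holomorphic in the off-diagonal entries of $R$ while the real part of
$R$ is positive definite. It therefore vanishes at $R=I+\ii T$ for every real
symmetric $T$ with zero diagonal. Put $q(\omega)=(\omega_i\omega_j)_{i<j}$.
Integrating in $T$ against a Schwartz function gives
\begin{equation}\label{eq:test}
\big\langle\widehat F,\,e^{-|\omega|^2/2}\chi(q(\omega))\big\rangle=0
\qquad\text{for all }\chi\in C_c^\infty .
\end{equation}
The interchange is allowed because each Schwartz seminorm of
$e^{-\omega'(I+\ii T)\omega/2}$ grows only polynomially in $T$.

The set $\Omega=\{\omega_1\omega_2\omega_3\ne0\}$ is the preimage under $q$ of
the open set $\{q_{12}q_{13}q_{23}>0\}$. On it, $q$ determines $\omega$ up to
sign through the smooth formulas $\omega_1=\sqrt{q_{12}q_{13}/q_{23}}$ and
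$\omega_j=q_{1j}/\omega_1$. Hence every even function in $C_c^\infty(\Omega)$
is a test function in \eqref{eq:test}. Since $\widehat F$ is even, it vanishes
on $\Omega$.

This proves the lemma when every $\widehat f_l$ is in $C_c^\infty$ and
$\widehat f_1,\widehat f_2,\widehat f_3$ vanish near zero. Functions of these
two kinds are dense in $L^1$ and in its subspace of integral zero,
respectively. The general case follows because $F$ is bounded.
\end{pf}

Let $g$ be calibrated for all overlaps, and let $F$ be the even part of
$x\mapsto\E[(s-U)U\mid\zeta=x]$. Then $-2\le F\le1/4$. By \eqref{eq:cal} and
analyticity, $F$ satisfies the hypothesis of Lemma~\ref{le:pairs}. For an
absolutely continuous probability measure $\mu$ on $\R$, put
$Q(\mu)=\int F\,d\mu^{\otimes N}$. By the lemma,
$f(t)=Q(\mu_0+t(\mu_1-\mu_0))$ is a polynomial of degree at most two, whatever
the value of $N$. Its values on $[0,1]$ lie in an interval of length $9/4$.
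Since $f'(0)=-3f(0)+4f(1/2)-f(1)$, and similarly at $1$, we have $|f'|\le9$ on
$[0,1]$.

Fix $\tau\in(0,1)$. The density of $\N(z,1)$ is at least $\sqrt{1-\tau}$ times
that of $\N(z,1-\tau)$. The former law is thus a mixture that gives weight
$\sqrt{1-\tau}$ to the latter, and so
\[
Q(\N(z,1))\ge Q(\N(z,1-\tau))-9\big(1-\sqrt{1-\tau}\big).
\]
Average over $z\sim\N(0,\tau)$. The first term on the right averages to
$\E_R[F]=0$, where $R$ has all off-diagonal entries equal to $\tau$. We obtain
\begin{equation}\label{eq:star}
\E^*[sU]-\E^*[U^2]\ge-9\big(1-\sqrt{1-\tau}\big).
\end{equation}
Here $\E^*$ refers to feeding the aggregator the vector
$(Y+\sqrt\tau Z)\one+\zeta$, with $Y,Z,\zeta_1,\dots,\zeta_N$ independent
standard normals.

In this experiment the output depends on $Y$ only through $Y+\sqrt\tau Z$.
Hence
\[
\E^*[sU]\le\E\big[s\cdot\sgn(Y+\sqrt\tau Z)\big]
=1-\tfrac2\pi\arctan\sqrt\tau .
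\]
The total variation distance between $\N(0,1)$ and $\N(0,1+\tau)$ is at most
$1-(1+\tau)^{-1/2}\le\tau/2$. So $\E U^2\le\E^*[U^2]+\tau/2$ at
$\Sigma^\circ$. Combining these bounds with \eqref{eq:self} and
\eqref{eq:star} gives
\[
4\,\BS(g)\ge\tfrac2\pi\arctan\sqrt\tau-9\big(1-\sqrt{1-\tau}\big)-\tfrac\tau2 .
\]
At $\tau=1/256$ the right side exceeds $0.0397-0.0176-0.0020>1/50$. This proves
that $b_N\ge1/200$.

\subsection{Proof of the upper bound}\label{sec:upper}

We begin with some notation that is used again in \S\ref{sec:common}. Fix an
integer $J\ge2$ and put $u_j=j/J$ for $1\le j<J$. A \emph{grid rule} is a
family of odd functions $H_j(V)$ and even functions $G_j(V)$ with
\begin{equation}\label{eq:grid}
|H_j|\le G_j,\qquad\sum_jG_j\le1 .
\end{equation}
It announces $U=\pm u_j$ with probability $(G_j\pm H_j)/2$, and otherwise
announces $U=0$. By parity, it is calibrated exactly when its \emph{defects}
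$\E[sH_j]-u_j\E[G_j]$ all vanish. We call $\E U^2$ the \emph{sharpness} of an
aggregator. For a grid rule it equals $\sum_ju_j^2\,\E[G_j]$. By
\eqref{eq:self}, the sharper of two calibrated aggregators has the smaller
score.

The next rule gives every level $\pm u_j$ a probability bounded below. Mixing
in a little of it leaves room for corrections of either sign.

\begin{lemma}\label{le:reserve}
There are $\kappa\in(0,1/(4J)]$ and a grid rule $(H^0_j,G^0_j)$, depending only
on $J$ and $V_1$, that is calibrated for all overlaps and satisfies
$G_j^0\ge|H_j^0|+\kappa$ and $\sum_jG_j^0\le3/4$.
\end{lemma}

\begin{pf}
Let $H^0=(2J)^{-1}\sgn(V_1)\one\{|V_1|>t\}$. Choose $t$ so large that
$\P(|V_1|>t)\le1/(2J)$ and $\E[sH^0]>u_{J-1}\E|H^0|$. The numbers
$\kappa_j=\E[sH^0]/u_j-\E|H^0|$ then lie in $(0,1/(4J)]$. Take $H_j^0=H^0$,
$G_j^0=|H^0|+\kappa_j$ and $\kappa=\min_j\kappa_j$.
\end{pf}

Let $\chi$ be a bounded function of the deviations $V-m\one$. Both $\chi$ and
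$m-Y$ are functions of $\zeta$, which is independent of $Y$. So
\eqref{eq:Lambda} gives, for all overlaps,
\begin{equation}\label{eq:sincos}
\E[s\sin(\omega m)\,\chi]=\Lambda(\omega)\,\E[\cos(\omega m)\,\chi].
\end{equation}

Now take $J=3$ and $0<v\le1/10$. Our starting rule chooses $i$ uniformly and
announces $U=2p_i-1$, except that values within $v$ of one of the four levels
$\pm1/3,\pm2/3$ are rounded to that level. Since $2p_i-1$ is uniform, this rule
is calibrated for all overlaps and has sharpness $1/3-4v^3/3$. The values of
$V_i$ that get rounded form four intervals in $[-2,2]$, each of length at least
$2v$.

We perturb this rule when the forecasts are spread out. Fix $L>0$, and let $c$
be the standard normal density at $L+2$. Let $\chi$ be the indicator of the
following event: for every $|t|\le L$, each of the four intervals contains at
least $cvN$ of the numbers $V_i-m+t$. This is an even function of the
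deviations. At $\Sigma^\circ$, the Glivenko--Cantelli theorem gives
$\P(\chi=1)\to1$ as $N\to\infty$. Define
\[
h(x)=\int_0^1\sin(\omega x)\,d\omega=\frac{1-\cos x}{x},\qquad
h^*(x)=\int_0^1\Lambda(\omega)\cos(\omega x)\,d\omega .
\]
Let $M$ be the supremum of $|h|+|h^*|$, and let $\varepsilon_L$ be its supremum
over $|x|>L$. By the Riemann--Lebesgue lemma, $\varepsilon_L\to0$ as
$L\to\infty$. With $\alpha=cv/M$, add
\begin{equation}\label{eq:perturb}
\tfrac12(-1)^j\alpha\,\chi\,\big(h^*(m)\pm u_jh(m)\big)
\end{equation}
to the probability of announcing $\pm u_j$, for $j=1,2$. These four terms sum
to zero. By \eqref{eq:sincos}, $\E[s\,h(m)\chi]=\E[h^*(m)\chi]$, so they
preserve \eqref{eq:cal} for all overlaps.

If $|m|\le L$ and $\chi=1$, the starting rule gives each of the four levels
probability at least $cv$, so the new probabilities are nonnegative. If
$|m|>L$, the terms \eqref{eq:perturb} are at most $\alpha\varepsilon_L/2$ in
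absolute value. We therefore mix the perturbed rule with the rule of
Lemma~\ref{le:reserve}, giving the latter weight $\alpha\varepsilon_L/\kappa$.
For small $v$ this weight is less than one, and the mixture is an aggregator
that is calibrated for all overlaps.

The perturbation increases the sharpness by
$\alpha(u_2^2-u_1^2)\E[s\,h(m)\chi]$. At $\Sigma^\circ$ we have $m\to Y$, so
this tends to $\frac\alpha3\E|h(Y)|>0$. The limiting sharpness of the mixture
is thus at least
\[
\frac13-\frac{4v^3}3
+\frac{cv}M\Big(\frac{\E|h(Y)|}3-\frac{\varepsilon_L}\kappa\Big).
\]
Choose $L$ so that the bracket is positive, and then take $v$ small. The result
exceeds $1/3$, and \eqref{eq:self} gives $\limsup b_N<1/6$. This completes the
proof of Theorem~\ref{th:half}. \hfill$\Box$

\section{Known amounts and a common overlap}\label{sec:common}

\begin{theorem}\label{th:common}
Suppose that $\delta_i=1/2$ and $\rho_{ij}=\rho$ for all $i\ne j$. There are
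deterministic aggregators $g_N$, symmetric in the forecasts and not depending
on $\rho$, such that $g_N$ is calibrated for every $N$ and every feasible
$\rho$, and
\[
\lim_{N\to\infty}\ \sup_\rho\ \E\,(g_N-p'')^2=0 .
\]
\end{theorem}

Put $n=N-1$, $D=\frac1N\sum_i(V_i-m)^2$ and $\sigma=\E D=(2-4\rho)n/N$. Then
$\sigma\in[0,1]$ and $\Var m=2-\sigma$. The deviations $V-m\one$ are
independent of $(Y,m)$, and $D$ has the law of $\sigma\chi_n^2/n$. In
particular, $2p''-1$ is the function $U_\sigma(m)=\E[s\mid m]$.

If $\sigma=0$, all forecasts coincide. This has probability zero when
$\sigma>0$, so we let $g_N$ announce the common forecast in that case and
consider only $\sigma>0$. Substituting $D$ for $\sigma$ in $U_\sigma$ gives a
rule that is nearly calibrated. The work is to remove the remaining error for
all $\sigma$ at once.

\subsection{An unbiased estimate of the error}

\begin{lemma}\label{le:plug}
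Let $\omega\ge0$, and let $f$ be a $C^1$ function on $[0,\infty)$ supported in
$[0,2]$. For $n\ge2$ there is a function $e(m,D)$, even in $m$, such that for
every $\sigma\in(0,1]$,
\[
\E\big[\cos(\omega m)f(D)\big]=\E\big[e^{-\omega^2(2-D)/2}f(D)+e(m,D)\big].
\]
Moreover $\sup|e|=O(1/n)$, with a constant depending only on $\omega$ and $f$.
\end{lemma}

\begin{pf}
Put $f_t(x)=e^{-(\omega^2-t^2)(2-x)/2}f(x)$ and
$\Psi(t)=\E[\cos tm]\,\E[f_t(D)]$. We must represent $\Psi(\omega)-\Psi(0)$.
The density of $D$ is proportional to $x^{n/2-1}e^{-nx/(2\sigma)}$. Using
$\E\cos tm=e^{-t^2(2-\sigma)/2}$ and integrating by parts, we get
\[
\Psi'(t)=t\,\E[\cos tm]\,\E[(\sigma-D)f_t(D)]
=-\frac{2t}n\,\E[\cos tm]\;\sigma\,\E[Df_t'(D)].
\]
By Fubini's theorem, $\sigma\,\E[Df_t'(D)]=\E[k_t(D)]$, where
\[
k_t(x)=\frac n2\,x^{1-n/2}\int_0^x zf_t'(z)\,z^{n/2-1}\,dz .
\]
This function does not depend on $\sigma$. Since $f_t$ is supported in $[0,2]$
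and $n\ge2$, it satisfies $|k_t|\le2\sup_z|zf_t'(z)|$. Take
$e(m,D)=-\frac2n\int_0^\omega t\cos(tm)\,k_t(D)\,dt$.
\end{pf}

\subsection{Construction of the aggregator}

Fix $J\ge2$, take $\kappa$ from Lemma~\ref{le:reserve}, and put
$\eta=\kappa/(2J^2)$. For a known $\sigma_0\in[0,1]$, consider the grid rule
\[
G_j=\one\{u_j\le|U_{\sigma_0}(m)|<u_{j+1}\},\qquad
H_j=\frac{u_jG_j}{U_{\sigma_0}(m)},
\]
with the conventions $u_J=\infty$ and $0/0=0$. At $\sigma_0$ its defects vanish
and its sharpness is at least $\E U_{\sigma_0}^2-2/J$. Extend these functions
of $m$ periodically from a long symmetric interval and take Fej\'er means. This
preserves parity and the inequalities \eqref{eq:grid}. We obtain a grid rule
made of trigonometric polynomials in $m$. If the interval and the degree are
large enough, its defects at $\sigma_0$ are less than $\eta$ in absolute value
and its sharpness exceeds $\E U_{\sigma_0}^2-3/J$.

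By \eqref{eq:sincos}, the $j$th defect of this rule at any $\sigma$ is
$\E[\Delta_j(m)]$, for a cosine polynomial $\Delta_j$ that does not depend on
$\sigma$. Replacing each $\cos\omega m$ by $e^{-\omega^2(2-\sigma)/2}$
expresses the defect as a function $\bar\Delta_j(\sigma)$ that is defined and
continuous for all real $\sigma$. The sharpness is also continuous in $\sigma$,
and so is $\E U_\sigma^2$, by \eqref{eq:arccos}.

By compactness, $[0,1]$ is covered by finitely many open intervals
$I_l\subset(-1,2)$, each with a trigonometric grid rule $(H_j^l,G_j^l)$,
$l\ge1$, that has two properties. First, $|\bar\Delta_j^l|<\eta$ on $I_l$.
Second, its sharpness exceeds $\E U_\sigma^2-3/J$ on $I_l\cap[0,1]$. Choose
smooth functions $\chi_l\ge0$, compactly supported in $I_l$, whose sum is at
most one and equals one on $[0,1]$. None of these choices depends on $N$.

We now let the observed dispersion $D$ select among these rules:
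\[
\widetilde H_j=\sum_{l\ge1}\chi_l(D)H_j^l(m),\qquad
\widetilde G_j=\sum_{l\ge1}\chi_l(D)G_j^l(m).
\]
Since $\Var D\le2/n$, we have $\E\chi_l(D)\to\chi_l(\sigma)$ uniformly in
$\sigma$. So the sharpness of this grid rule is at least
$\E U_\sigma^2-3/J-o(1)$, uniformly in $\sigma$. Its $j$th defect is
$\sum_l\E[\chi_l(D)\Delta_j^l(m)]$. By Lemma~\ref{le:plug}, this equals
$\E[e_j(m,D)]$ for every $\sigma$, where $e_j$ is even in $m$, does not depend
on $\sigma$, and satisfies
\[
e_j(m,D)=\sum_l\chi_l(D)\bar\Delta_j^l(D)+O(1/n)
\]
uniformly. For large $N$ we therefore have $|e_j/u_j|\le2\eta J=\kappa/J$
everywhere. Define the corrected rule by
\[
H_j=\Big(1-\frac1J\Big)\widetilde H_j+\frac1JH_j^0,\qquad
G_j=\Big(1-\frac1J\Big)\Big(\widetilde G_j+\frac{e_j}{u_j}\Big)+\frac1JG_j^0 .
\]
Its defects vanish for every $\sigma$. By Lemma~\ref{le:reserve},
$G_j\ge|H_j|$ and
\[
\sum_jG_j\le1-\frac1J+\kappa+\frac3{4J}\le1,
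\]
so it is a grid rule. Also $G_j\ge(1-1/J)\widetilde G_j$, so its sharpness is
at least $\E U_\sigma^2-4/J-o(1)$. By \eqref{eq:self},
\[
\E\,(g-p'')^2=\BS(g)-\BS(p'')\le\frac1J+o(1),
\]
uniformly in $\sigma$. Now let $J$ tend to infinity slowly enough with $N$. For
the finitely many $N$ not covered, use the constant $1/2$.

It remains to remove the randomization. For $N\ge3$, the direction $\Theta$ of
$V-m\one$ is uniform on a sphere of dimension $N-2\ge1$ and is independent of
$(Y,m,D)$. Average $H_j$ and $G_j$ over $\Theta$. This gives a grid rule that
depends only on $(m,D)$ and has the same defects and sharpness. The statistic
$\max_i\Theta_i$ is symmetric in the forecasts and has a continuous law that
does not depend on $\sigma$, so it can serve as the random number. This
completes the proof of Theorem~\ref{th:common}. \hfill$\Box$

\section{Comparison on a hypothetical crowd}\label{sec:comparison}

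Consider first the formula of \cite{EPSU} for two forecasters who each hold
half of the information. If their information is identical, it announces
$0.875$ exactly when both report $0.8$, and the event then occurs $80\%$ of the
time. If their information is disjoint, the event is certain whenever the
formula exceeds $1/2$. The same announcement thus means different things for
different pairs.

For many forecasters, \cite{EPSU} proposes the compound symmetric model, with a
common unknown amount $\delta$ and a common unknown overlap $\rho$.
Theorem~\ref{th:common} does not extend to it.

\begin{proposition}\label{pr:cs}
For every $N$, an aggregator that is calibrated at every compound symmetric
structure has Brier score at least $1/50$ at $\Sigma^\circ$.
\end{proposition}

\begin{pf}
Let $\Sigma'$ have $\delta=11/21$ and $\rho=2/7$. Since
$\delta^2\le\rho\le\delta$, it is a convex combination of the structures given
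by independent sets and by identical sets of measure $\delta$, so it is
feasible. At $\Sigma'$ the forecasts explain a fraction at most
$\delta^2/\rho=121/126$ of the variance of $Y$. By \eqref{eq:arccos} and
\eqref{eq:self}, $\E[g(1-g)]>0.044$ there.

The covariance matrix of $W$ is $\frac12I+\frac12\one\one'$ at $\Sigma^\circ$
and $\frac12I+\frac35\one\one'$ at $\Sigma'$. The two laws differ only in the
variance of the mean of $W$, so their total variation distance is at most
$1-\sqrt{5/6}<0.088$. As $0\le g(1-g)\le1/4$, the score at $\Sigma^\circ$
exceeds $0.044-0.022>1/50$.
\end{pf}

Now suppose that a large crowd is in fact the independent crowd
$\Sigma^\circ$. Each member has score $1/6$, and the score of the revealed
aggregator is near zero. The table shows the best score available to an
aggregator that must be calibrated for every value of the unknown parameters.

\begin{center}
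\begin{tabular}{|l|l|}
\hline
Unknown parameters & Best calibrated score for large $N$\\
\hline
all amounts and all overlaps & exactly $1/6$\\
\hline
all overlaps, with $\delta_i=1/2$ & in $[1/200,\,1/6-c]$ for some $c>0$\\
\hline
common $\delta$ and common $\rho$ & in $[1/50,\,1/6]$\\
\hline
common $\rho$, with $\delta=1/2$ & tends to $0$\\
\hline
\end{tabular}
\end{center}

These results have some limits. We have not optimized the constants in the
middle rows, and Theorem~\ref{th:common} gives no rate. The table concerns
exact calibration, and the tolerance in Corollary~\ref{co:stable} may depend on
$N$. The improvement in Theorem~\ref{th:half} needs a large crowd. We do not
know whether, for two forecasters with known amounts, an aggregator that is
calibrated for every overlap can ever beat them.

In the general one-shot problem, however, there is a choice to be made. An
aggregator that improves on the best forecaster at even one regular structure
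is miscalibrated at almost every structure.

\begin{thebibliography}{99}

\bibitem{ABS}
Arieli, I., Babichenko, Y. and Smorodinsky, R.
\emph{Robust forecast aggregation.}
Proceedings of the National Academy of Sciences \textbf{115} (2018),
E12135--E12143.

\bibitem{DDM}
Dawid, A., DeGroot, M. and Mortera, J.
\emph{Coherent combination of experts' opinions.}
Test \textbf{4} (1995), 263--313.

\bibitem{EPSU}
Ernst, P., Pemantle, R., Satop\"a\"a, V. and Ungar, L.
\emph{Bayesian aggregation of two forecasts in the partial information
framework.} arXiv:1608.04717 (2016).

\bibitem{GZ}
Genest, C. and Zidek, J.
\emph{Combining probability distributions: a critique and an annotated
bibliography.} Statistical Science \textbf{1} (1986), 114--135.

\bibitem{Gib}
Gibbard, A.
\emph{Manipulation of schemes that mix voting with chance.}
Econometrica \textbf{45} (1977), 665--681.

\bibitem{GBR}
Gneiting, T., Balabdaoui, F. and Raftery, A.
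\emph{Probabilistic forecasts, calibration and sharpness.}
Journal of the Royal Statistical Society B \textbf{69} (2007), 243--268.

\bibitem{GLM}
Guo, X., Li, Y. and Mu, Y.
\emph{Robust aggregation of calibrated forecasts.} arXiv:2606.31020 (2026).

\bibitem{LS}
Lehmann, E. and Scheff\'e, H.
\emph{Completeness, similar regions, and unbiased estimation: Part I.}
Sankhy\=a \textbf{10} (1950), 305--340.

\bibitem{Lin}
Linnik, Yu.
\emph{Statistical Problems with Nuisance Parameters.}
American Mathematical Society (1968).

\bibitem{Pla}
Plackett, R.
\emph{A reduction formula for normal multivariate integrals.}
Biometrika \textbf{41} (1954), 351--360.

\bibitem{RG}
Ranjan, R. and Gneiting, T.
\emph{Combining probability forecasts.}
Journal of the Royal Statistical Society B \textbf{72} (2010), 71--91.

\bibitem{Sat17}
Satop\"a\"a, V.
\emph{Combining information from multiple forecasters: inefficiency of central
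tendency.} arXiv:1706.06006 (2017).

\bibitem{Sat22}
Satop\"a\"a, V.
\emph{Regularized aggregation of one-off probability predictions.}
Operations Research \textbf{70} (2022), 3558--3580.

\bibitem{SJPU}
Satop\"a\"a, V., Jensen, S., Pemantle, R. and Ungar, L.
\emph{Partial information framework: model-based aggregation of estimates from
diverse information sources.} arXiv:1505.06472 (2015).

\bibitem{SPU}
Satop\"a\"a, V., Pemantle, R. and Ungar, L.
\emph{Modeling probability forecasts via information diversity.}
Journal of the American Statistical Association \textbf{111} (2016),
1623--1633.

\bibitem{Spi}
Spiegelhalter, D.
\emph{Probabilistic prediction in patient management and clinical trials.}
Statistics in Medicine \textbf{5} (1986), 421--433.

\bibitem{Wij}
Wijsman, R.
\emph{Incomplete sufficient statistics and similar tests.}
Annals of Mathematical Statistics \textbf{29} (1958), 1028--1045.

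\end{thebibliography}

\end{document}
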